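# Where the solution space of the spherical negative perceptron is star-shaped

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica computations and simulations by Annesi et al. suggest that the solutions of the spherical perceptron with margin $\kappa<0$ form a star-shaped set up to the de Almeida–Thouless (dAT) line: one solution is joined by zero-energy geodesics to almost all the others. We prove an explicit criterion that decides where this happens within the replica symmetric phase. We then show, without any assumption, that the dAT line is not the boundary at either end of the phase diagram. As $\kappa\to-\infty$, the star shape is lost at a sharp threshold $2+(8/\pi+o(1))|\kappa|\phi(\kappa)$, far below that line. For small $|\kappa|$, one solution is joined to *every* other well beyond the line. This stronger property first fails at a distance of exact order $|\kappa|^3$ from the satisfiability threshold.

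---

The solution set of a random constraint satisfaction problem changes shape several times before it disappears. For neural networks, interest in this shape comes from mode connectivity, the observation that independently trained minimizers can be joined by simple paths of low loss [2].

Annesi, Lauditi, Lucibello, Malatesta, Perugini, Pittorino and Saglietti [1] studied the question in the spherical negative perceptron [3, 4]. Using the replica method, they found that solutions whose margin exceeds a threshold $\kappa_{\rm krn}$ are geodesically connected to typical solutions. They concluded that the solution space is star-shaped throughout the replica symmetric (RS) phase. Their simulations at $\kappa=-1/2$ place the breakdown near the dAT line.

Star-shaped connectivity has since been proved for finite sets of minima of wide teacher–student networks [5]. It has also been studied in deeper models by simulations and replicas [6], and the topology of the perceptron's solution set has been examined by physics methods [7]. Rigorous work on the negative perceptron covers its capacity [8], algorithms [9], free energy and jamming [10]. To our knowledge, none of it determines when the solution set is star-shaped.

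Here we prove three results. Theorem 1 turns the sufficient condition of [1] into a two-sided criterion, under the same RS hypothesis. Theorems 2 and 3 are unconditional and locate the transition at large and small $|\kappa|$. All our paths satisfy every constraint, whereas the computation in [1] controls the fraction of violated constraints.

***The model.*** Let $G$ be an $M\times N$ standard Gaussian matrix with rows $g_\mu$, where $M/N\to\alpha$. For $\kappa<0$ put
$$S=\{x\in\mathbb R^N:\ |x|=1,\ g_\mu\cdot x\ge\kappa\text{ for all }\mu\},$$
and let $\omega$ be the uniform probability measure on $S$. The *margin* of a vector $w$ is $\min_\mu g_\mu\cdot w$.

A point $w\in S$ *sees* $x$ if $x\ne-w$ and the shorter arc between them lies in $S$. The set $S$ is *star-shaped* if some $w$ sees all of it. The weaker property studied in [1] is $\mathcal V\to1$, where
$$\mathcal V=\sup_{w\in S}\omega\{x:\ w\text{ sees }x\}.$$
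The parameters $\alpha,\kappa$ are fixed as $N\to\infty$. Limits of random quantities, including $o_N(1)$, are in probability, and w.h.p. means with probability tending to one.

Let $Z,Z'$ be independent standard Gaussians, with density $\phi$ and distribution function $\Phi$. Set
$$\mathcal E(t)=\phi(t)/\Phi(-t),\qquad A(k)=\mathbb E(k-Z)_+^2,$$
and define Gardner's margin $\kappa_G$ by $\alpha A(\kappa_G)=1$. With $\xi=(\kappa-\sqrt qZ)/\sqrt{1-q}$, the RS equation and the dAT stability condition [3, 4] are
$$\frac q{1-q}=\alpha\,\mathbb E\,\mathcal E(\xi)^2,\tag{1}$$
$$\alpha\,\mathbb E\,\mathcal E'(\xi)^2\le1.\tag{2}$$

We say that *RS holds with overlap* $q\in(0,1)$ if (1) and (2) hold and, for every sequence $M/N\to\alpha$, the set $S$ has positive area w.h.p. and two independent samples from $\omega$ satisfy $x\cdot x'\to q$. We prove this on an explicit region.

**Proposition 1.** *If $q$ solves (1) and $\alpha\,\mathbb E\,\mathcal E'(\xi)<1$, then RS holds with overlap $q$.*

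The proof, in Appendix D, follows the log-concave cavity approach of Shcherbina–Tirozzi and Talagrand [11]. We need it for hard constraints, negative margins and $\alpha>2$. The free energy for smooth concave potentials at all densities is computed in [12].

***Organization of the solutions around a reference direction.*** Call a Lipschitz function $f\ge0$ *admissible* if $\alpha\mathbb Ef(Z)^2=1$ and $\alpha\mathbb Ef'(Z)^2\le1$. For $p\in[-1,1]$ let $X_p=pZ+\sqrt{1-p^2}Z'$ and
$$K(p)=\sup\Big\{k:\ \alpha\,\mathbb E\big(k-X_p+\gamma f(Z)\big)_+^2\le1+2\gamma p+\gamma^2\ \text{ for all }\gamma\in\mathbb R\Big\},\tag{3}$$
with $\sup\emptyset=-\infty$. This function is upper semicontinuous, and $\gamma=0$ gives $K\le\kappa_G$. It describes the best margin available at overlap $p$ with a reference direction.

**Proposition 2.** *Let $f$ be admissible and $K(p_0)>-\infty$. There are random vectors $v,w$, with $|v|=1$, such that:*

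*(a) Suppose $L$ is continuous and $K<L$ on a compact set $J\subset[-1,1]$. Then for some $c>0$, w.h.p. every unit vector $x$ with $x\cdot v\in J$ has $g_\mu\cdot x<L(x\cdot v)-c$ for at least $cM$ indices $\mu$.*

*(b) $|w|\le1+o_N(1)$, $w\cdot v=p_0+o_N(1)$, and $w$ has margin at least $K(p_0)-o_N(1)$.*

The proof is in Appendix B. The vector $v$ comes from Bolthausen's iteration [13], which was used for the perceptron and for Gaussian projections in [9, 14]. We apply Gordon's inequality conditionally on that iteration, as Celentano did with the Sudakov–Fernique inequality [15].

***Interpolating between two solutions.*** The threshold $\kappa_{\rm krn}=\kappa p$ of [1], where $p$ is the overlap of the endpoints, has a deterministic form and a converse.

**Lemma 3.** *Let $x\in S$.*

*(a) If the margin of $w\in\mathbb R^N$ exceeds $\kappa\,x\cdot w$, then $w\ne0$ and $w/|w|$ sees $x$.*

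*(b) Let $|w|=1$ and $c>0$. If some $\mu$ has $g_\mu\cdot w\le\kappa\,x\cdot w-c$ and $g_\mu\cdot x<\kappa+c^2/(2|\kappa|)$, then $w$ does not see $x$.*

*Proof.* (a) For $y=sx+tw$ with $s\ge0$ and $t>0$, we have $g_\mu\cdot y>\kappa\,x\cdot y\ge\kappa|y|$. The strict inequality excludes $y=0$.

(b) Since $|x+tw|\le1+t\,x\cdot w+t^2/2$,
$$g_\mu\cdot(x+tw)-\kappa|x+tw|\le(g_\mu\cdot x-\kappa)-tc+|\kappa|t^2/2 .$$
This is negative at $t=c/|\kappa|$. ∎

***The kernel in the RS phase.*** Conditions (1) and (2) say exactly that
$$f(z)=\sqrt{\frac{1-q}q}\ \mathcal E\Big(\frac{\kappa-\sqrt q\,z}{\sqrt{1-q}}\Big)\tag{4}$$
is admissible. With this $f$, define
$$\Lambda=\max_{p\in[-1,1]}\big[K(p)-\kappa\sqrt q\,p\big].$$

**Theorem 1.** *Let $\kappa<0$ and suppose that RS holds with overlap $q$. If $\Lambda>0$, then $\mathcal V\to1$. If $\Lambda<0$, then $\mathcal V\to0$.*

The second statement excludes every possible center, however atypical. An exact answer is possible because $x\cdot w\approx m\cdot w$ for typical $x$, where $m$ is the barycenter of $S$. Lemma 3 then reduces the search for a center to the homogeneous *linear* system $(g_\mu-\kappa m)\cdot w>0$. The proof is in Appendix C.

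To compare with [1], let $p_*\in(0,1]$ solve $p=\alpha\mathbb E[f(Z)(\kappa_G-X_p)_+]$. A solution exists because the right side is continuous, positive at $0$ and at most $1$. Appendix B shows that $K(p_*)=\kappa_G$, so
$$\Lambda\ge\kappa_G-\kappa\sqrt q\,p_*.\tag{5}$$
The number $\sqrt q\,p_*$ solves the equation given in [1] for the overlap between a typical and a maximum-margin solution. Thus their sufficient condition, that the RS maximum margin exceeds $\kappa$ times this overlap, implies $\Lambda>0$.

***Breakdown before the dAT line.*** At large $|\kappa|$, the transition lies inside the region covered by Proposition 1.

**Theorem 2.** *(a) For every $\kappa<0$ there is $\delta>0$ such that $\mathcal V\to1$ for all $\alpha<2+\delta$.*

*(b) Let $\kappa$ be sufficiently negative and put $\bar\alpha=1/(2|\kappa|\phi(\kappa))$. Then RS holds for all $\alpha\le\bar\alpha$. There is a threshold*
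$$\alpha_\star(\kappa)=2+\Big(\frac8\pi+o(1)\Big)|\kappa|\,\phi(\kappa)\qquad(\kappa\to-\infty)$$
*such that $\mathcal V\to1$ for $\alpha<\alpha_\star$ and $\mathcal V\to0$ for $\alpha_\star<\alpha\le\bar\alpha$.*

The proof is in Appendix E. In particular, the solution space is not star-shaped throughout the RS phase. This does not contradict the formula for $\kappa_{\rm krn}$, because solutions with that margin need not exist.

***Star shape beyond the dAT line.*** Near $\kappa=0$ the two transitions occur in the opposite order. We measure density by $\varepsilon=\kappa_G-\kappa$. This decreases with $\alpha$, and for small $\kappa$ and $\varepsilon$ it is comparable to $1/A(\kappa)-\alpha$.

**Theorem 3.** *There are constants $c,C>0$ such that, for all $\kappa<0$ sufficiently close to zero:*

*(a) If $\varepsilon\ge C|\kappa|^3$, then w.h.p. one solution sees every solution. In particular, $S$ is contractible.*

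*(b) If $2|\kappa|^3\le\varepsilon\le3|\kappa|^3$, then w.h.p. $S$ is not star-shaped.*

*(c) W.h.p. $S$ is nonempty if $\varepsilon\ge|\kappa|^3$, and empty if $\varepsilon<0$.*

*(d) If $0<\varepsilon\le c\kappa^2$, then every solution of (1) violates (2).*

So the full solution set stays star-shaped on a fraction $1-O(|\kappa|)$ of the interval between the dAT line and the satisfiability threshold. The exponent $3$ in (a) is optimal. The emptiness statement in (c) is Stojnic's bound [8]. The proof is in Appendix F.

***Discussion and conclusions.*** The loss of the star shape and the dAT instability are different transitions, and either can come first. Two questions remain open. Outside the region of Proposition 1, Theorem 1 is conditional on RS. At intermediate margins, such as $\kappa=-1/2$, we do not locate the end of the star-shaped phase. That probably requires a version of Theorem 1 with replica symmetry breaking.

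## Appendix A: Definitions and standard tools

For $u\in\mathbb R^M$, write $\|u\|_M=|u|/\sqrt M$, and let $\mathcal L(u)$ be the empirical law of its coordinates. The quadratic Wasserstein distance is $W_2$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. W.h.p. $\|G\|_{\rm op}=O(\sqrt N)$.

We use that $\mathcal E(t)>t_+$, and that $\mathcal E'=\mathcal E(\mathcal E-t)$ is increasing with values in $(0,1)$ [17].

**Gaussian comparison.** Let $\Gamma\in\mathbb R^{M\times n}$, $h\in\mathbb R^M$ and $h'\in\mathbb R^n$ be independent standard Gaussians. Let $y_i,\lambda_j,\chi_{ij}$ depend continuously on indices in compact sets. Gordon's inequality [16] states
$$\mathbb P\Big(\min_i\max_j[\lambda_j^\top\Gamma y_i+\chi_{ij}]<t\Big)\le2\,\mathbb P\Big(\min_i\max_j\big[|y_i|\,h\cdot\lambda_j+|\lambda_j|\,h'\cdot y_i+\chi_{ij}\big]\le t\Big).$$
The same holds with the roles of $y$ and $\lambda$ exchanged.

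For an orthogonal projection $\Pi$ and $r\ge0$, put
$$B=r\Pi h+\{e\in\operatorname{range}\Pi:\ |e|\le r|h'|\}.$$
We need three consequences.

**(G1)** For compact $T$,
$$\mathbb P\Big(\min_{|y|=r}\operatorname{dist}(\Pi\Gamma y,T)<t\Big)\le2\,\mathbb P(\operatorname{dist}(B,T)\le t).$$
Apply the inequality to $\min_{|y|=r,\,u\in T}\max_{|\lambda|\le1}\lambda\cdot(\Pi\Gamma y-u)$. The comparison value is at least $\min_u\max_\lambda\min_{\beta\in B}\lambda\cdot(\beta-u)=\operatorname{dist}(B,T)$.

**(G2)** For $u\in\mathbb R^M$,
$$\mathbb P\Big(\min_{|y|\le r}|(u-\Pi\Gamma y)_+|>t\Big)\le2\,\mathbb P\Big(\min_{\beta\in B}|(u-\beta)_+|\ge t\Big).$$
By the minimax theorem, the negative of the left minimum is $\min_{\lambda\ge0,|\lambda|\le1}\max_{|y|=r}\lambda\cdot(\Pi\Gamma y-u)$. Its comparison value is the negative of the right minimum.

**(G3)** W.h.p. the Kashin-type inequality
$$\sqrt N|\lambda|\le C\big(|G^\top\lambda|+\|\lambda\|_1\big)$$
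holds for all $\lambda\in\mathbb R^M$. Indeed, the comparison value for $\min_{|\lambda|=1}(|G^\top\lambda|+C'\|\lambda\|_1)$ is at least $|h'|-(\sum_\mu(|h_\mu|-C')_+^2)^{1/2}$. This exceeds $\sqrt N/2$ w.h.p. for large $C'$. By duality, every $u\in\mathbb R^M$ is then $Gy+u'$ with $|y|,\|u'\|_\infty\le C\|u\|_M$.

## Appendix B: Details on the margin profile

Let $\mathcal K(p)$ be the set of laws of $X_p+e$, where $e$ is any random variable, possibly using extra randomness, with
$$\alpha\mathbb Ee^2\le1,\qquad\alpha\mathbb E[ef(Z)]=p.\tag{6}$$
Equivalently, $e=pf(Z)+\sqrt{1-p^2}\,e'$ with $e'\perp f(Z)$ and $\alpha\|e'\|^2\le1$. Hence $\mathcal K(p)$ is continuous in $p$ for the Hausdorff distance induced by $W_2$.

The set $\{(p,\nu):\nu\in\mathcal K(p)\}$ is compact under weak convergence. Indeed, the triples $(Z,Z',e)$ are tight, the first condition in (6) is closed, and $ef(Z)$ is uniformly integrable.

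We shall construct $v$ so that
$$\sup_{|x|=1}W_2\big(\mathcal L(Gx),\mathcal K(x\cdot v)\big)\to0.\tag{7}$$
This refines the Wasserstein radius bound of Montanari and Zhou [14].

**1. Duality.** *$K(p)\ge k$ if and only if some $e$ satisfying (6) has $X_p+e\ge k$. One may take $e$ to be a function of $(Z,Z')$.*

Given such an $e$, we have $(k-X_p+\gamma f)_+\le|e+\gamma f|$, which gives the inequalities in (3).

Conversely, assume those inequalities and let $\lambda\ge0$ belong to $L^2(Z,Z')$. By Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\lambda(k-X_p)&\le\inf_\gamma\Big[\|\lambda\|\sqrt{(1+2\gamma p+\gamma^2)/\alpha}-\gamma\,\mathbb E\lambda f\Big]\\&=p\,\mathbb E\lambda f+\|\lambda^\perp\|\sqrt{(1-p^2)/\alpha},\end{aligned}$$
where $\lambda^\perp$ is the component orthogonal to $f(Z)$. The last expression is the maximum of $\mathbb E\lambda e$ over the weakly compact convex set (6). By separation, that set contains some $e\ge k-X_p$.

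Taking $e=f(Z)$ gives $K(1)\ge\inf_z(z+f(z))$. Taking $e=(\kappa_G-X_{p_*})_+$ gives $K(p_*)=\kappa_G$.

**2. A scalar iteration.** The Hermite expansion gives
$$\psi(p):=\alpha\mathbb E[f(Z)f(X_p)]=\sum_na_np^n,$$
with $a_n\ge0$, $\sum a_n=1$, $\sum na_n\le1$ and $a_0>0$. We have
$$\psi(p)>p\qquad(-1\le p<1).\tag{8}$$
For $p<0$ this follows from $f\ge0$. For $p\ge0$, use $p^n\ge1-n(1-p)$; equality $\psi(p)=p$ would force $a_1=1$.

Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussians and $Z_1=\zeta_1$. Given $Z_j$, choose $U_j\in L^2(\zeta_1,\dots,\zeta_j)$ so that $U_1,\dots,U_j$ are orthonormal and their span contains $f(Z_j)$. Set
$$Z_{j+1}=\sqrt\alpha\sum_{i\le j}\mathbb E[f(Z_j)U_i]\,\zeta_{i+1}.$$
Each $Z_j$ is a standard Gaussian, and $\mathbb EZ_{j+1}Z_{j+2}=\psi(\mathbb EZ_jZ_{j+1})$. By (8), these correlations tend to $1$.

Fix $\delta>0$ and take $t$ so large that
$$Z:=Z_{t+1}=\sum_{j=1}^{t+1}c_j\zeta_j,\qquad F:=f(Z_t)=\alpha^{-1/2}\sum_{j=1}^tc_{j+1}U_j$$
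satisfy $\|F-f(Z)\|\le\delta$. Note that $c_1=0$. Let $R$ be the planar rotation of $L^2$ taking $f(Z)$ to $F$. It moves each vector of norm at most $\alpha^{-1/2}$ by at most $\delta$.

**3. Revealing the matrix.** We construct orthonormal vectors $n_j\in\mathbb R^N$, orthonormal vectors $u_j\in\mathbb R^M$, and independent standard Gaussian vectors $z_j\in\mathbb R^M$. Let $\Pi_j$ project onto the orthogonal complement of $u_1,\dots,u_j$. Start with a fixed $n_1$ and $z_1=Gn_1$. At step $j=1,\dots,t$:

- Let $u_j$ be the normalization of $\Pi_{j-1}U_j(z)$, where $U_j$ is applied row by row to $z=(z_1,\dots,z_j)$.
- Reveal the component of $G^\top u_j$ orthogonal to $n_1,\dots,n_j$. It is standard Gaussian in that subspace. Write it as $r_jn_{j+1}$, so that $r_j/\sqrt N\to1$.
- Reveal $\Pi_jGn_{j+1}$. Add an independent standard Gaussian in $\ker\Pi_j$ to obtain $z_{j+1}$. Then $Gn_{j+1}=r_ju_j+\Pi_jz_{j+1}$.

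By induction, the restriction of $G$ to $\{n_1,\dots,n_{j+1}\}^\perp$ is conditionally distributed as $\Pi_j\Gamma$, with $\Gamma$ a fresh Gaussian matrix. The law of large numbers gives $\|\sqrt Mu_j-U_j(z)\|_M\to0$.

Put $v=\sum c_jn_j$ and $\Pi=\Pi_t$. Write $x=\sum x_jn_j+y$ with $y$ orthogonal to all $n_j$. Then $p:=x\cdot v=\sum c_jx_j$ and
$$Gx=d+\Pi\Gamma y,\qquad\Big\|d-\sum_jx_jz_j-\alpha^{-1/2}\sum_jx_{j+1}U_j(z)\Big\|_M\to0,\tag{9}$$
where $d=G\sum x_jn_j$ has been revealed.

**4. Which laws can occur.** Fix $(x_j)$ and $r=|y|$ with $\sum x_j^2+r^2=1$. The empirical law of the rows of $(z,h,U(z))$ converges in $W_2$ to the law of $(\zeta,\zeta_0,U)$. Couple the two optimally. Then, uniformly over $\beta\in B$, the law $\mathcal L(d+\beta)$ is within $o_N(1)$ of the law of some $X+e$ with
$$\begin{gathered}X=\sum_jx_j\zeta_j+r\zeta_0,\qquad e=\alpha^{-1/2}\sum_jx_{j+1}U_j+e^\perp,\\ e^\perp\perp U_1,\dots,U_t,\qquad\alpha\|e^\perp\|^2\le r^2.\end{gathered}\tag{10}$$
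Here $\mathbb EXZ=p$, $\alpha\|e\|^2\le1$ and $\alpha\mathbb E[eF]=p$. So $R^{-1}e$ satisfies (6), and $\mathcal L(d+\beta)$ is within $\delta+o_N(1)$ of $\mathcal K(p)$.

Apply (G1) conditionally to
$$T=\{u:\ \|u\|_M\le C,\ W_2(\mathcal L(d+u),\mathcal K(p))\ge2\delta\},$$
with $C$ large. W.h.p. no $y$ of norm $r$ has $\Pi\Gamma y\in T$. Now take a finite net in $((x_j),r)$, and use the bound on $\|G\|_{\rm op}$ and the continuity of $\mathcal K$. W.h.p. the supremum in (7) is at most $3\delta$.

**5. Attaining the margin.** Let $p=p_0$ and $k=K(p_0)$. Take $e=pf(Z)+\sqrt{1-p^2}\,e'(Z,Z')$ from Step 1. For $b$ in the unit ball of $c^\perp\subset\mathbb R^{t+1}$, realize $Z'$ as $\sum b_j\zeta_j+\sqrt{1-|b|^2}\,\zeta_0$. Consider
$$b\mapsto\sqrt\alpha\,\big(0,\ \mathbb E[U_1Re'],\dots,\mathbb E[U_tRe']\big).$$
This map preserves the ball, by Bessel's inequality and $Re'\perp F$. It is continuous: the law of $(Z,Z')$ does not depend on $b$, so we may approximate $e'$ uniformly in $L^2$ by Lipschitz functions. Brouwer's theorem gives a fixed point $b$.

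Take $(x_j)=pc+\sqrt{1-p^2}\,b$ and $r^2=(1-p^2)(1-|b|^2)$. Then $X_p+Re$ has the form (10), and it is within $\delta$ of $X_p+e\ge k$. Evaluate its term $e^\perp$ row by row on $(z,h)$. After a change of size $o_N(1)$, this gives $\beta\in B$ with $\|(k-d-\beta)_+\|_M\le\delta+o_N(1)$.

By (G2), w.h.p. some $x$ satisfies $|x|\le1$, $x\cdot v=p$ and $\|(k-Gx)_+\|_M\le2\delta$. Applying (G3) to $(k-Gx)_+$ gives a vector $w$ with $|w-x|\le C\delta$ and margin at least $k-C\delta$.

**6. Proof of Proposition 2.** Letting $\delta\to0$ slowly with $N$ proves (7) and (b).

For (a), consider $\int\min\{1,(L(p)-t)_+\}\,\nu(dt)$ on the compact set $\{p\in J,\ \nu\in\mathcal K(p)\}$. It is continuous, and positive by Step 1, so it is at least $3c$ for some $c>0$. By (7), w.h.p. its value at $(x\cdot v,\mathcal L(Gx))$ is at least $2c$ for every $x$ in question. This gives (a). ∎

We will also use the following consequence of (7).

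**Lemma 4.** *Suppose $\alpha\mathbb E\tilde f(Z)^2=1$ and $z+\tilde f(z)$ is nondecreasing. Let $x$ be random unit vectors such that $\mathcal L(Gx)$ converges weakly to the law of $Z+\tilde f(Z)$. Then $x\cdot v$ approaches the set of solutions of*
$$p=\alpha\mathbb E[f(Z)\tilde f(X_p)].$$

*Proof.* By (7) and compactness, $x\cdot v$ approaches the set of $p$ for which the limiting law belongs to $\mathcal K(p)$. For such $p$, the pair $(X_p,X_p+e)$ couples $N(0,1)$ to this law at quadratic cost at most $1/\alpha$. The monotone coupling has cost exactly $1/\alpha$, and it is the unique optimal coupling. Hence $e=\tilde f(X_p)$, and (6) gives the equation. ∎

## Appendix C: Details on the kernel criterion

The cavity step is a classical projection argument [18].

**Lemma 5.** *Let $\nu$ be a random probability measure on $\mathbb R^N$, independent of $g_1,g_2$, with mean $m$ and covariance $\Sigma$. Suppose that w.h.p. $\nu(|x|^2)\le C$ and $V=\operatorname{tr}\Sigma\ge c$, and that $\|\Sigma\|_{\rm op}$ and $\operatorname{Var}_\nu|x|^2$ tend to zero. Then the law under $\nu$ of $(g_\mu\cdot(x-m)/\sqrt V)_{\mu=1,2}$ converges to $N(0,I_2)$, weakly and with first moments.*

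*Proof.* Independent samples satisfy $|x-m|^2-V\to0$ and $(x-m)\cdot(x'-m)\to0$. So the $\nu$-average of a bounded continuous test function has the Gaussian value as its limiting mean over $g_1,g_2$, and its variance vanishes. Second moments are bounded in probability, which gives convergence of first moments. ∎

*Proof of Theorem 1.* Let $m,\Sigma$ be the mean and covariance of $\omega$. The overlap has mean $|m|^2$ and variance $\operatorname{tr}\Sigma^2+2m^\top\Sigma m$. So RS gives $|m|^2\to q$ and $\|\Sigma\|_{\rm op}\to0$.

The same holds for the system with constraints 1 and 2 removed. Let $m^-$ be its mean, and $h_\mu=g_\mu\cdot m^-$. Then $(h_1,h_2)$ converges in law to $N(0,qI_2)$. By Lemma 5, under $\omega$ the variables $g_\mu\cdot x$, $\mu=1,2$, are asymptotically independent $N(h_\mu,1-q)$ variables conditioned to exceed $\kappa$. In particular,
$$g_\mu\cdot m=h_\mu+\sqrt q\,f(h_\mu/\sqrt q)+o_N(1).$$
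By exchangeability, $\mathcal L(Gm/|m|)$ converges to the law of $Z+f(Z)$. Since $f'>-1$, Lemma 4 and (8) give $|m-\sqrt q\,v|\to0$. Therefore
$$\sup_{|w|\le2}\omega\big[(x\cdot w-\sqrt q\,v\cdot w)^2\big]\to0.\tag{11}$$

Suppose $\Lambda>0$. Apply Proposition 2(b) with $p_0$ a maximizer. By (11), the margin of $w$ exceeds $\kappa\,x\cdot w$ on a set of $\omega$-measure $1-o_N(1)$. Lemma 3(a) gives $\mathcal V\to1$.

Suppose $\Lambda<0$. By Proposition 2(a), w.h.p. every unit $w$ has a set $I(w)$ of at least $cM$ indices with $g_\mu\cdot w<\kappa\sqrt q\,v\cdot w-c$. Put
$$\chi_\mu(x)=\mathbf 1\{g_\mu\cdot x<\kappa+c^2/(8|\kappa|)\}.$$
By (11) and Lemma 3(b), uniformly in $w$,
$$\omega\{w\text{ sees }x\}\le\omega\{\chi_\mu=0\text{ for all }\mu\in I(w)\}+o_N(1).$$

The two-constraint description above has two consequences. First, the empirical law of the numbers $\omega(\chi_\mu)$ converges to a law with no atom at zero. So w.h.p. $\sum_{\mu\in I}\omega(\chi_\mu)\ge c'M$ for every $I$ of size at least $cM$. Second, $M^{-2}\sum_{\mu,\mu'}|\operatorname{Cov}_\omega(\chi_\mu,\chi_{\mu'})|\to0$. Chebyshev's inequality, applied to $\sum_{\mu\in I}\chi_\mu$ uniformly in $I$, now gives $\mathcal V\to0$. ∎

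## Appendix D: Replica symmetry from log-concavity

We prove Proposition 1. Let $\mathcal P=\{x:Gx\ge\kappa\}$. For $\lambda>0$, let $\nu_\lambda$ be $N(0,I/(\lambda N))$ conditioned on $\mathcal P$. Under this strongly log-concave measure, $\operatorname{Var}\varphi\le\nu_\lambda(|\nabla\varphi|^2)/(\lambda N)$, and a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\lambda Nt^2/2}$ [19].

In this appendix $m$ is the mean of $\nu_\lambda$, $Q=|m|^2$ and $V=\nu_\lambda(|x-m|^2)$.

**1. A priori bounds.** Let $\rho_\mu$ be the density of $g_\mu\cdot x$ at $\kappa+$, and let $u_\mu=g_\mu\cdot m-\kappa$. The divergence theorem on $\mathcal P$, applied to constant fields, to $x$ and to $x-m$, gives
$$\lambda Nm=G^\top\rho,\qquad1-\lambda(Q+V)=\frac{|\kappa|}N\sum_\mu\rho_\mu,\qquad1-\lambda V=\frac1N\sum_\mu\rho_\mu u_\mu.\tag{12}$$
Thus $Q+V\le1/\lambda$ and $\|\rho\|_1\le N/|\kappa|$. By (G3), w.h.p. $|\rho|^2\le CN$. Also $0\le\rho_\mu u_\mu\le1$, because a log-concave law has an increasing hazard rate.

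Šidák's inequality [20] bounds the centered Gaussian measure of an intersection of symmetric slabs below by the product of their measures. Hence $\mathcal P$ has Gaussian measure at least $e^{-CN}$ w.h.p. Every ball of radius $r$ then has $\nu_\lambda$-measure at most $(Cr)^N$, so $V\ge c$. These constants are locally uniform in $\lambda$.

**2. Cavity equations.** Lemma 5 applies to the measure with the first constraint removed. Restoring the constraint conditions on an event whose measure is bounded below in probability. This changes $Q$ and $V$ by $o_N(1)$.

When log-concave laws converge weakly to a nondegenerate Gaussian, their densities converge uniformly [21]. Therefore
$$\rho_1=\frac{\mathcal E(\xi)}{\sqrt V}+o_N(1),\qquad\rho_1u_1=\mathcal E'(\xi)+o_N(1),\qquad\xi=\frac{\kappa-\sqrt QZ}{\sqrt V},$$
with $Z$ a standard Gaussian independent of the other rows.

Multiply the last two identities in (12) by a bounded continuous function of $(Q,V)$, and take expectations on the event of Step 1. That event is symmetric in the rows, so $\rho_1$ is bounded in $L^2$ on it. By exchangeability, every subsequential limit in law of $(Q,V)$ satisfies, almost surely,
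$$1-\lambda(Q+V)=\frac{\alpha|\kappa|}{\sqrt V}\,\mathbb E\mathcal E(\xi),\qquad1-\lambda V=\alpha\,\mathbb E\mathcal E'(\xi),$$
where the expectations are over $Z$. Gaussian integration by parts gives $(1+Q/V)\mathbb E\mathcal E'=\mathbb E\mathcal E^2+|\kappa|\mathbb E\mathcal E/\sqrt V$. So the system is equivalent to
$$Q=\alpha V\,\mathbb E\mathcal E(\xi)^2,\qquad\lambda V=1-\alpha\,\mathbb E\mathcal E'(\xi).\tag{13}$$

**3. Uniqueness.** Let $(Q_i,V_i)$, $i=1,2$, solve (13). Take centered jointly Gaussian $h_1,h_2$ with variances $Q_1,Q_2$ and covariance $c$. Put
$$\xi_i=\frac{\kappa-h_i}{\sqrt{V_i}},\quad F_i=\frac{\mathcal E(\xi_i)}{\sqrt{V_i}},\quad u_i=h_i+V_iF_i-\kappa=\sqrt{V_i}\,(\mathcal E(\xi_i)-\xi_i),$$
and $T_i=F_iu_i=\mathcal E'(\xi_i)$. By continuity and Cauchy–Schwarz, we can choose $c\in[0,\sqrt{Q_1Q_2}]$ with $c=\alpha V_1V_2\mathbb EF_1F_2$. Integration by parts and (13) then give $\alpha\mathbb E[F_i(u_j+\kappa)]=\lambda\,\mathbb Eh_ih_j$ for all $i,j$. Hence
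$$\begin{aligned}\lambda(Q_1+Q_2-2c)&=\alpha\mathbb E\big[T_1(1-u_2/u_1)+T_2(1-u_1/u_2)\big]\\&\le\alpha\mathbb E\big[(T_1-T_2)\log(u_1/u_2)\big]\\&\le\tfrac\alpha2\,\mathbb E[T_1-T_2]\log(V_1/V_2)\\&=-\tfrac\lambda2(V_1-V_2)\log(V_1/V_2).\end{aligned}$$
The first inequality is $1-y\le-\log y$. The second holds because $\mathcal E'(t)$ increases while $\mathcal E(t)-t$ decreases. The left side is at least $\lambda(\sqrt{Q_1}-\sqrt{Q_2})^2$, so the two solutions coincide.

Thus $(Q,V)$ converges to the unique solution $(Q_\lambda,V_\lambda)$. By uniqueness and Step 1, this solution is continuous in $\lambda$.

**4. Return to the sphere.** Under the hypothesis of Proposition 1, the pair $(q,1-q)$ solves (13) for some $\lambda_0>0$. The function $Q_\lambda+V_\lambda$ is nonincreasing, being the limit of $\nu_\lambda(|x|^2)$.

It cannot equal $1$ on an interval. That would give uncountably many solutions of (1), an equation that is real-analytic in $q$ and fails near $q=0$. So $Q_\lambda+V_\lambda>1$ for $\lambda<\lambda_0$.

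Given $\delta>0$, choose $\lambda<\lambda_0$ so close that $|Q_\lambda-q|<\delta$ and, w.h.p., $\nu_\lambda(1\le|x|\le1+\delta)\ge1/2$. Since $\mathcal P$ is convex and contains $0$, radial projection maps this part of $\mathcal P$ into $S$. In particular, $S$ has positive area.

Let $\tilde\omega$ be uniform on $\{tx:x\in S,\ 1-1/N\le t\le1\}\subset\mathcal P$. Polar coordinates give $\tilde\omega\le4(1+\delta)^N\nu_\lambda$. Write $x\cdot x'-Q=x\cdot(x'-m)+m\cdot(x-m)$ and use concentration:
$$\tilde\omega^{\otimes2}(|x\cdot x'-Q|>t)\le64(1+\delta)^{2N}e^{-c't^2N},$$
with $c'>0$ independent of small $\delta$. Taking $\delta\ll t^2$ proves that the overlap tends to $q$. Finally, (2) holds because $\mathcal E'^2<\mathcal E'$. ∎

## Appendix E: The threshold at large negative margin

Put $a=|\kappa|$ and $s=\sqrt{q/(1-q)}$. Then $\xi=-a\sqrt{1+s^2}-sZ$ and $f(Z)=\mathcal E(\xi)/s$. Equation (1) reads $\alpha=\alpha(s):=s^2/\mathbb E\mathcal E(\xi)^2$.

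*Proof of Theorem 2(a).* The function $\alpha(s)$ is continuous, with limit $0$ at $s=0$ and limit $1/A(\kappa)>2$ at infinity. Since $\mathcal E>0$,
$$s\,\mathbb E\mathcal E'(\xi)=-\mathbb E[Z\mathcal E(\xi)]<\|\mathcal E(\xi)\|/\sqrt2=s/\sqrt{2\alpha}.$$
So Proposition 1 applies whenever $\alpha(s)\le2$. In that case $\kappa_G\ge0$, and (5) gives $\Lambda>0$.

Both strict inequalities persist slightly beyond the largest $s$ with $\alpha(s)=2$, because $p_*$ is locally bounded away from zero. Apply Theorem 1. ∎

*Proof of Theorem 2(b).* Limits here are as $a\to\infty$, uniformly over $0<s\le\sqrt{\phi(a)/a}$. Since $0<(\log\mathcal E)'(t)\le1+|t|$, in every $L^r$ with $r<\infty$ we have
$$\mathcal E(\xi)/\phi(a)\to1,\qquad s\,\partial_s\log\mathcal E(\xi)\to0.\tag{14}$$
Therefore
$$\alpha(s)\sim s^2/\phi(a)^2,\qquad s\,\partial_s\log\alpha(s)\to2,\qquad\alpha\mathbb E\mathcal E'(\xi)\sim\alpha a\phi(a).$$
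So $\alpha(s)$ is increasing, its range covers $(0,\bar\alpha]$, and Proposition 1 gives RS on that interval. Also
$$\eta:=a\sqrt q\sim\sqrt\alpha\,a\phi(a)\to0.$$

If $\Lambda\ge0$, then $\kappa_G\ge-\eta$, so $\alpha\le2+o(1)$. It remains to consider $2\le\alpha\le2+o(1)$, where $f\to1/\sqrt2$ in $L^2$. Set
$$H_\alpha(p,\gamma)=\alpha\mathbb E(-\eta p-X_p+\gamma f(Z))_+^2-1-2\gamma p-\gamma^2.$$
Then $\Lambda\ge0$ exactly when some $p$ has $\sup_\gamma H_\alpha(p,\gamma)\le0$. The function $H_\alpha$ is concave in $\gamma$, because $\alpha\mathbb Ef^2=1$. It converges locally uniformly to
$$H(p,\gamma)=2A(\gamma/\sqrt2)-1-2\gamma p-\gamma^2.$$
This limit is strictly concave in $\gamma$, with $H(p,0)=0$ and $\partial_\gamma H(p,0)=2(\pi^{-1/2}-p)$. So any such $p$ equals $\pi^{-1/2}+o(1)$.

We next show that $\Lambda$ changes sign only once. Suppose $\Lambda(\alpha)\ge0$, take such a $p$, and let $2\le\alpha'<\alpha$. Along the curve $\alpha(s)$, (14) gives
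$$s\,\partial_sH_{\alpha(s)}(p,\gamma)=2+O(|\gamma|)+o(1)\qquad(|\gamma|\le1).$$
Hence $H_{\alpha'}(p,\gamma)<0$ for $|\gamma|\le\gamma_0$, where $\gamma_0$ is a small absolute constant. Convergence to $H$ also gives $H_{\alpha'}(p,\pm\gamma_0)<H_{\alpha'}(p,0)$. These strict inequalities survive a small increase of the margin $-\eta p$. By concavity they imply negativity for all $\gamma$. Thus $\Lambda(\alpha')>0$.

Let $\alpha_\star=\sup\{\alpha\le\bar\alpha:\Lambda\ge0\}$. Then $\Lambda>0$ below $\alpha_\star$ and $\Lambda<0$ on $(\alpha_\star,\bar\alpha]$, so Theorem 1 applies on both sides.

To locate $\alpha_\star$, note that for $\alpha\ge2$ the condition $\Lambda\ge0$ forces $\kappa_G\ge-(\pi^{-1/2}+o(1))\eta$. Conversely, (5) holds with $p_*\to\sqrt2\,\phi(0)=\pi^{-1/2}$. Since $\kappa_G\sim-(\alpha-2)/(8\phi(0))$ as $\alpha\to2$,
$$\alpha_\star-2\sim8\phi(0)\,\pi^{-1/2}\sqrt2\,a\phi(a)=\frac8\pi\,a\phi(a).\qquad∎$$

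## Appendix F: Small negative margins

We prove Theorem 3. Put $a=|\kappa|$ and $\phi_0=\phi(0)$. The symbols $O$ and $o$ refer to $a\to0$. With $p_0=1$, Proposition 2(b) gives a unit vector within $o_N(1)$ of $v$ whose margin is at least $\inf_z(z+f(z))-o_N(1)$.

If $\kappa_G>a$, take $f(z)=(\kappa_G-z)_+$. This is admissible, since $\Phi(k)\le A(k)$ for $k\ge0$. We obtain a unit vector of margin greater than $a$, which sees all of $S$ by Lemma 3(a). If $\kappa_G<\kappa$, then Proposition 2(a), with constant $f$, shows that $S$ is empty. From now on assume $|\kappa_G|\le a$.

**1. Existence of solutions.** Consider
$$f_{k,\ell}(z)=\frac1\ell\int_{-\ell/2}^{\ell/2}(k+u-z)_+\,du\ \ge\ (k-z)_+.$$
For $|k-z|\le\ell/2$ it equals $(k-z+\ell/2)^2/(2\ell)$, and elsewhere it equals $(k-z)_+$. Let $k=O(a)$ and $\ell\asymp a$. Then $A(k)=\Phi(k)+\phi_0k+O(a^2)$ and $A'(k)=2\phi_0+o(1)$. Direct integration gives
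$$\begin{aligned}\mathbb Ef_{k,\ell}^2&=A(k)+\phi_0\ell^3/120+o(a^3),\\ \mathbb E(f_{k,\ell}')^2&=A(k)-\phi_0(k+\ell/6)+o(a),\\ \mathbb E(f_{k,\ell}'')^2&=(1+o(1))\,\phi_0/\ell.\end{aligned}\tag{15}$$

Take $\ell=6.1a$ and choose $k$ so that $\alpha\mathbb Ef_{k,\ell}^2=1$. Then
$$\kappa_G-k=\ell^3/240+o(a^3)<0.95a^3.$$
Since $k+\ell/6\ge(1/60-o(1))a$, the function $f=f_{k,\ell}$ is admissible. We obtain a unit vector $w$, with $|w-v|\to0$, of margin at least $k-o_N(1)$. For $\varepsilon\ge a^3$ we have $k>\kappa$. This proves (c).

**2. Every solution is visible.** Keep this $f$, and let $\varepsilon\ge Ca^3$ with $C\ge2$. Suppose $K(p)\ge\kappa$. Put
$$\theta=\sqrt{2-2p},\qquad\sigma=\sqrt{2+2p},\qquad U=\kappa-X_p,\qquad U'=\kappa-Z.$$
Since $f(Z)\ge U'_+$, taking $\gamma=1$ in (3) gives $\mathbb E(U+U'_+)_+^2\le\sigma^2A(\kappa_G)$. Pointwise,
$$(U+U'_+)_+^2\ge(U+U')_+^2+U_+^2\mathbf 1\{U+U'<0\}.$$
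The function $A$ is convex and $A'(\kappa_G)\le1$. Hence
$$\begin{aligned}\mathbb E[U_+^2;\,U+U'<0]&\le\sigma^2\big[A(\kappa_G)-A(2\kappa/\sigma)\big]\\&\le\sigma^2\varepsilon+a\sigma(2-\sigma)\le4\varepsilon+a\theta^2/2,\end{aligned}$$
with the obvious interpretation at $\sigma=0$.

The variables $U+U'\sim N(2\kappa,\sigma^2)$ and $U-U'\sim N(0,\theta^2)$ are independent. The event
$$\{-\theta/2\le U+U'<0,\ \ U-U'\ge\theta\}$$
has probability at least an absolute constant times $\theta$, and $U\ge\theta/4$ on it. So, for an absolute $c_0>0$,
$$c_0\theta^3\le4\varepsilon+a\theta^2/2.$$
If $a\theta^2\ge\varepsilon$, this gives $\theta\le5a/c_0$, and then $\varepsilon\le25a^3/c_0^2$. That is impossible for large $C$. Therefore $K<\kappa$ on $[-1,\,1-\varepsilon/(2a)]$.

By Proposition 2(a), w.h.p. every $x\in S$ has $x\cdot v>1-\varepsilon/(2a)$. Thus $\kappa\,x\cdot w\le\kappa+\varepsilon/2+o_N(1)$, uniformly on $S$. The margin of $w$ is at least $\kappa+\varepsilon-0.95a^3-o_N(1)$, which is larger. Lemma 3(a) proves (a).

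**3. Ten distant solutions.** Let $\varepsilon=ba^3$ with $b\in[2,3]$, and now take $k=\kappa+a^3/10$. By (15) and continuity, we can choose $\ell=(6+o(1))a$ so that $f=f_{k,\ell}$ has $\mathbb Ef'^2=1/\alpha-a^2$. Then
$$\tau^2:=1/\alpha-\mathbb Ef^2=2\phi_0(b-1+o(1))a^3.$$

Fix smooth functions $h_1,\dots,h_{10}\ge0$ with disjoint compact supports in $[1,2]$ and $\mathbb Eh_j^2=1$. Each $f_j=f+\tau h_j$ is admissible. Moreover, $z+f_j(z)$ is nondecreasing and at least $k$.

Proposition 2 gives unit vectors $x_j$ of margin at least $k-o_N(1)$, each within $o_N(1)$ of its reference vector. By (7), $\mathcal L(Gx_j)$ converges to the law of $Z+f_j(Z)$. By Lemma 4, for $i\ne j$ the overlap $x_i\cdot x_j$ approaches the solutions $p=1-d$ of
$$p=\alpha\mathbb E[f_i(Z)f_j(X_p)].\tag{16}$$

We claim that every such solution has $d\ge2.3ba^2$. We may assume $d\le10a^2$. The terms of (16) involving $h_i$ or $h_j$ are then $o(a^3)$, because the supports are separated and $\operatorname{Var}(X_p-Z)=2d$.

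The Hermite expansion and the inequality $(1-d)^n\le1-nd+\binom n2d^2$ give
$$\mathbb E[f(Z)f(X_p)]\le\mathbb Ef^2-d\,\mathbb Ef'^2+\tfrac12d^2\,\mathbb Ef''^2.$$
Substituting in (16) yields $\tau^2\le\phi_0d^2/(12a)+o(a^3)$, that is,
$$d^2\ge(24(b-1)-o(1))a^4.$$
On $[2,3]$ we have $24(b-1)\ge16b^2/3$, and $\sqrt{16/3}>2.3$. This proves the claim. The average $\bar x$ of the ten vectors therefore satisfies
$$|\bar x|^2\le1-2.07\,ba^2+o_N(1).\tag{17}$$

**4. No center exists.** Suppose $w$ sees all of $S$, and fix $k'>\kappa_G$. By Proposition 2(a), a fixed positive fraction of the indices have $g_\mu\cdot w<k'$. Since $\|Gx_j\|_M$ is bounded, for each $j$ one of these indices has $g_\mu\cdot x_j$ bounded independently of $N$.

W.h.p. $g_\mu\cdot g_{\mu'}/N=\delta_{\mu\mu'}+o_N(1)$ uniformly. Consider the normalization of $x_j-tg_\mu/N$. At some bounded $t\ge0$, its product with $g_\mu$ reaches $\kappa$, while all other products remain at least $k-o_N(1)>\kappa$. This point belongs to $S$, is within $o_N(1)$ of $x_j$, and is seen by $w$. By Lemma 3(b),
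$$k'\ge\kappa\,x_j\cdot w-o_N(1).$$
Averaging over $j$ gives $|\bar x|\ge k'/\kappa-o_N(1)$. Since $\kappa_G/\kappa=1-ba^2$, this contradicts (17) when $k'$ is close enough to $\kappa_G$. This proves (b).

**5. The dAT instability.** Let $0<\varepsilon\le ca^2$, let $q$ solve (1), and put $s=\sqrt{q/(1-q)}$. If $s\le1$, Jensen's inequality gives
$$s^2\ge\alpha\,\mathcal E\big(\kappa\sqrt{1+s^2}\big)^2=4/\pi+o(1),$$
a contradiction. So $s>1$. The number $k=\kappa/\sqrt q$ satisfies $0\le\kappa-k\le a/(2s^2)$.

The function (4) is $f(z)=\mathcal E(s(k-z))/s$. For $t\ge0$ we have $\mathcal E(t)^2-t^2\ge\mathcal E'(t)\ge2/\pi$. Hence
$$\frac{2\Phi(k)}{\pi s^2}\le A(\kappa_G)-A(k)\le\varepsilon+\frac a{2s^2},$$
which gives $s^{-2}\le4\varepsilon$ for small $a$.

Also $\int_0^\infty(1-\mathcal E'^2)\le2\int_0^\infty(1-\mathcal E')\le2\mathcal E(0)$, so $\mathbb Ef'^2\ge\Phi(k)-1/s$. Consequently
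$$\mathbb Ef'^2-1/\alpha\ge\Phi(\kappa)-A(\kappa)-O(\sqrt\varepsilon)=(\phi_0+o(1))a-O(\sqrt\varepsilon).$$
This is positive when $c$ is small, so (2) fails. This proves (d). ∎

## References

[1] B. L. Annesi, C. Lauditi, C. Lucibello, E. M. Malatesta, G. Perugini, F. Pittorino and L. Saglietti, Phys. Rev. Lett. **131**, 227301 (2023); arXiv:2305.10623.

[2] F. Draxler, K. Veschgini, M. Salmhofer and F. Hamprecht, ICML (2018); T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson, NeurIPS (2018).

[3] E. Gardner, J. Phys. A **21**, 257 (1988).

[4] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. **2**, 019 (2017).

[5] Z. Lin, P. Li and L. Wu, arXiv:2404.06391.

[6] A. Sonthalia et al., arXiv:2403.07968; A. Zambon, E. M. Malatesta, G. Tiana and R. Zecchina, arXiv:2503.08266.

[7] J. Kent-Dobias, arXiv:2510.12926.

[8] M. Stojnic, arXiv:1306.3979 and arXiv:1306.3980; A. Montanari, Y. Zhong and K. Zhou, arXiv:2110.15824.

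[9] A. El Alaoui and M. Sellke, J. Stat. Phys. **189**, 27 (2022).

[10] OpenAI, *The free energy of the spherical random perceptron* and *Microscopic jamming in the negative spherical perceptron*, preprints, github.com/openai/math (2026).

[11] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003); M. Talagrand, *Mean Field Models for Spin Glasses* (Springer, 2011), Chs. 3 and 8.

[12] F. Camilli, P. Contucci and E. Mingione, arXiv:2612.04291.

[13] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[14] A. Montanari and K. Zhou, arXiv:2206.06526 and arXiv:2406.02970.

[15] M. Celentano, arXiv:2208.09550.

[16] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, COLT (2015).

[17] M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).

[18] P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[19] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

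[20] Z. Šidák, J. Amer. Statist. Assoc. **62**, 626 (1967).

[21] M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010), Proposition 2.
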